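\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\eLB}{\varepsilon_{\mathrm{LB}}}
\newcommand{\mcA}{\mathcal{A}}
\newcommand{\mcD}{\mathcal{D}}
\newcommand{\mcM}{\mathcal{M}}
\newcommand{\mcT}{\mathcal{T}}
\newcommand{\mcU}{\mathcal{U}}
\newcommand{\Sm}{\mathcal{S}_m}

\title{A Short Proof of the Overlap Bound for Unlearning Audits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The unlearning audit of Sarmasarkar, Koloskova and Koyejo rests on tail bounds for the overlap between a hidden sign vector and a locally private guess of it. We prove these bounds by applying the definition of privacy to a single event: the guess has a given overlap with the first of two independent sign vectors, but not with the second. Both sides of the resulting inequality factor, so no posterior distribution is needed. The same line covers $\delta>0$, which previously had a separate proof, and improves the dependence on $\delta$.
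\end{abstract}

\section{Introduction}

Machine unlearning asks a trained model to forget part of its training data at less than the cost of retraining \citep{cao}. An unlearning algorithm is \emph{certified} when its output is $(\eps,\delta)$-indistinguishable from that of a procedure which sees only the remaining data \citep{guo}. An \emph{audit} tries to refute such a claim by showing that the deleted data can still be detected.

\citet{skk} audit unlearning by encoding the deleted data in a random sign vector, guessing this vector from the unlearned model, and counting the correct signs. Their main theoretical result (their Lemma~4.2) bounds the upper tails of the mean and median of this \emph{overlap score}. Their proof bounds the marginal probability of each guess from below and inverts by Bayes' rule to bound the posterior of each sign vector. It then sums over the vectors with a given score and averages over guesses. For $\delta>0$ (their Lemma~C.1) they give a second argument, which pays for $\delta$ at every pair of a vector and a guess.

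We replace both arguments with one observation. Say that a guess \emph{fits} a sign vector if their overlap equals a fixed value $u$. Let $p$ be the probability that the guess fits the hidden vector, and $\kappa$ the probability that it fits an unrelated one. Draw two independent vectors, and ask whether the guess fits the first but not the second. This has probability $p(1-\kappa)$ if we hide the first, and $\kappa(1-p)$ if we hide the second. Local privacy makes the two experiments indistinguishable, so
\[
p(1-\kappa)\le e^{\eps}\kappa(1-p).
\]
Solving for $p$ gives the required bound for one run. Our contributions are as follows.

\begin{itemize}
\item \textbf{A shorter proof.} We prove the overlap bound (Theorem~\ref{thm:main}) for all parameters and with the original constants. The whole proof is in Section~\ref{sec:proof} and invokes no earlier result on privacy.
\item \textbf{One argument for every $\delta$.} Allowing $\delta>0$ adds one term to the inequality above. This proves the approximate version too, and removes a combinatorial factor from its $\delta$ term (Appendix~\ref{sec:delta}).
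\end{itemize}

\section{Related work}

Privacy audits build on the view of differential privacy as a limit on hypothesis tests \citep{kov}. \citet{snj} and \citet{mmc} audit a single training run by guessing many independently chosen secrets. \citet{skk} adapt this design to unlearning, where any two values of the secret vector must be indistinguishable. The audit, the reduction in Lemma~\ref{lem:ldp} and the statement of Theorem~\ref{thm:main} are theirs, as is the only earlier proof of that theorem known to us. We change the step that uses privacy. The elementary count in our proof is a shortened form of theirs, and we pass from one run to many by the same Chernoff and union bounds.

Another line of work compares the success probability of an attack with that of a blind guess, $\kappa$. \citet{bch} prove the bound $e^\eps\kappa$, which is slightly too weak to give Theorem~\ref{thm:main}. \citet[Section~3.2]{lp} derive the sharper $e^\eps\kappa/(1-\kappa+e^\eps\kappa)$ from Bayes' rule. \citet[Theorems~3.2 and~3.3]{swanberg} prove bounds of this form for several targets, with an additive error under approximate privacy. Thus the value of our one-run bound is known. What we add is a derivation that avoids posteriors and treats $\delta=0$ and $\delta>0$ alike.

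Exchanging a secret with an independent copy is a standard device, used for example to show that privacy implies generalisation \citep{bassily}. An independent record also serves as the baseline in the reconstruction advantage of \citet{guerra}. For exact recovery of a secret, a comparison of right guesses with wrong ones underlies the analysis of \citet{mmc}. Our proof applies the exchange to a \emph{difference} of two success sets, which makes both sides factor. We know of no reference for this choice, although it is elementary and may be folklore.

\section{Problem setup}

\subsection{Indistinguishability and local privacy}

Throughout, $\eps\ge0$ and $\delta\ge0$.

\begin{definition}[\citealp{dr}]
We write $X\approx_{\eps,\delta}Y$ if $\Pr[X\in E]\le e^\eps\Pr[Y\in E]+\delta$ for all measurable $E$, and likewise with $X$ and $Y$ exchanged. A randomised map $\mcM$ is \emph{$(\eps,\delta)$-locally differentially private} (LDP) if $\mcM(s)\approx_{\eps,\delta}\mcM(s')$ for all inputs $s,s'$.
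\end{definition}

\subsection{Certified unlearning and threat model}

Let $\mcA$ be a training algorithm. An unlearning algorithm $\mcU$ receives the model $\mcA(\mcD)$, the dataset $\mcD$ and a forget set $\mcD_f\subseteq\mcD$, and returns a new model.

\begin{definition}[\citealp{guo,skk}]
The pair $(\mcA,\mcU)$ is \emph{$(\eps,\delta)$-certified} if some reference algorithm $\overline{\mcA}$ satisfies $\mcU(\mcA(\mcD),\mcD,\mcD_f)\approx_{\eps,\delta}\overline{\mcA}(\mcD\setminus\mcD_f)$ for all $\mcD$ and all $\mcD_f\subseteq\mcD$.
\end{definition}

As in \citet{skk}, the auditor knows the initial model and the shuffling order. Both are held fixed, and the guarantee is assumed to hold given their values.

\section{The audit}

\paragraph{Setup.}
Fix a retain set $\mcD_r$, a pool of $m\ge1$ further batches, and an even integer $r$ with $0\le r\le m$. Let $\Sm$ consist of the vectors in $\{\pm1\}^m$ with exactly $\lceil m/2\rceil$ negative entries. Let $\mcT$ consist of the vectors in $\{-1,0,+1\}^m$ with exactly $r/2$ entries of each sign. Write $M':=|\Sm|=\binom{m}{\lfloor m/2\rfloor}$ and $K:=|\mcT|$. The overlap of $s\in\Sm$ with $t\in\mcT$ is
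\[
V(s,t):=\sum_{j=1}^m\max\{0,s_jt_j\}\in\{0,\dots,r\}.
\]

\paragraph{Audit procedure.}
Given $s\in\Sm$, train on $\mcD_r$ together with the batches $j$ for which $s_j=+1$, and then unlearn those batches. A fixed rule maps the resulting model to a guess $\mcM(s)\in\mcT$. (If the rule is calibrated on separate runs, we condition on them.) The audit consists of $L$ independent runs. Run $\ell$ draws $S^{(\ell)}$ uniformly from $\Sm$ and records $V^{(\ell)}:=V(S^{(\ell)},\mcM(S^{(\ell)}))$.

\subsection{Reduction to local differential privacy}

\begin{lemma}[{\citealp[Lemma~4.1]{skk}}]\label{lem:ldp}
If $(\mcA,\mcU)$ is $(\eps,0)$-certified, then $\mcM$ is $(2\eps,0)$-LDP.
\end{lemma}

\begin{proof}
Let $G$ be the guess computed from $\overline{\mcA}(\mcD_r)$. By post-processing, $\mcM(s)\approx_{\eps,0}G$ for every $s$. Hence $\Pr[\mcM(s)\in E]\le e^\eps\Pr[G\in E]\le e^{2\eps}\Pr[\mcM(s')\in E]$.
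\end{proof}

\subsection{From overlap scores to a lower bound on $\eps$}

For $u\in\{0,\dots,r\}$, define
\[
N_u:=\sum_{\substack{0\le\alpha_1,\alpha_2\le r/2\\ \alpha_1+\alpha_2=u}}
\binom{r/2}{\alpha_1}\binom{r/2}{\alpha_2}\binom{m-r}{\lceil(m-r)/2\rceil-(\alpha_1-\alpha_2)},
\qquad
\pi_\eps(u):=\frac{N_u\,e^\eps}{e^\eps+M'-1},
\]
where out-of-range binomial coefficients are zero. Put $P_\eps(v):=\sum_{u\ge v}\pi_\eps(u)$.

\begin{theorem}[{\citealp[Lemma~4.2]{skk}}]\label{thm:main}
Let $\mcM:\Sm\to\mcT$ be any $(\eps,0)$-LDP mechanism, and let $V^{(1)},\dots,V^{(L)}$ be its overlap scores in $L$ independent runs on uniform inputs. Then $\Pr[V^{(\ell)}=u]\le\pi_\eps(u)$ for all $u$, and for every real $v$,
\begin{align}
\Pr\Big[\frac1L\sum_{\ell=1}^LV^{(\ell)}\ge v\Big]
&\le\inf_{\lambda\ge0}\ e^{-\lambda Lv}\Big(\sum_{u=0}^re^{\lambda u}\pi_\eps(u)\Big)^{L},\label{eq:mean}\\
\Pr\big[\mathrm{Median}(V^{(1)},\dots,V^{(L)})\ge v\big]
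&\le\binom{L}{\lceil L/2\rceil}P_\eps(v)^{\lceil L/2\rceil}.\label{eq:median}
\end{align}
For even $L$, the median may be any value between the two middle scores.
\end{theorem}

To use the theorem, choose the mean or the median in advance and call it $W$. Let $B_\eps(v)$ be the corresponding right-hand side, fix a level $\zeta\in(0,1)$, and report
\[
\eLB:=\tfrac12\inf\{\eta\ge0:B_\eta(W)>\zeta\}.
\]
Suppose $(\mcA,\mcU)$ is $(\eps,0)$-certified. The error $\eLB>\eps$ requires $B_{2\eps}(W)\le\zeta$. If this can happen at all, let $w$ be the least of the finitely many values of $W$ for which it does. By Lemma~\ref{lem:ldp} and Theorem~\ref{thm:main}, the error has probability at most $\Pr[W\ge w]\le B_{2\eps}(w)\le\zeta$. This argument does not use monotonicity of $B_\eps$ in $\eps$.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Fix $u$. For $s\in\Sm$, let $E_s:=\{t\in\mcT:V(s,t)=u\}$ be the set of guesses that fit $s$.

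\paragraph{A blind guess.}
Every $t\in\mcT$ fits exactly $N_u$ vectors $s$. Indeed, suppose $\alpha_1$ of its negative entries and $\alpha_2$ of its positive entries are correct. This means that $s$ has $\alpha_1$ minus signs where $t=-1$, has $r/2-\alpha_2$ where $t=+1$, and has its other $\lceil(m-r)/2\rceil-(\alpha_1-\alpha_2)$ where $t=0$. Choosing their positions gives the summand of $N_u$. So any fixed guess fits a uniform vector with probability $\kappa:=N_u/M'$.

\paragraph{Exchanging the input.}
Let $S,S'$ be independent and uniform on $\Sm$, and let $p:=\Pr[\mcM(S)\in E_S]=\Pr[V^{(\ell)}=u]$. Then
\begin{equation}\label{eq:swap}
p(1-\kappa)\;=\;\Pr[\mcM(S)\in E_S\setminus E_{S'}]\;\le\;e^\eps\Pr[\mcM(S')\in E_S\setminus E_{S'}]\;=\;e^\eps\kappa(1-p).
\end{equation}
The first equality holds because $S'$ is independent of $(S,\mcM(S))$, and the last because $S$ is independent of $(S',\mcM(S'))$. The inequality is the definition of LDP, applied for each value of $(S,S')$. Solving for $p$ gives
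\[
p\le\frac{N_u\,e^\eps}{M'+N_u(e^\eps-1)}\le\pi_\eps(u),
\]
where the last step holds because either $N_u=0$ or $N_u\ge1$.

\paragraph{Mean and median bounds.}
For $\lambda\ge0$, the indicators of the events in \eqref{eq:mean} and \eqref{eq:median} are at most
\[
\prod_{\ell=1}^Le^{\lambda(V^{(\ell)}-v)}
\qquad\text{and}\qquad
\sum_{\substack{J\subseteq\{1,\dots,L\}\\|J|=\lceil L/2\rceil}}\ \prod_{\ell\in J}\mathbf 1\{V^{(\ell)}\ge v\},
\]
respectively. Take expectations, factor the products by independence, and insert $\Pr[V^{(\ell)}=u]\le\pi_\eps(u)$. \qed

\section{Conclusion}

The overlap bound follows from one use of the privacy definition, on an event whose probability factors under both inputs. The step \eqref{eq:swap} needs only that every guess has the same chance of fitting a random secret. It therefore applies unchanged to other audit designs with this property. We have not repeated the experiments of \citet{skk}, and it would be useful to do so with the $\delta>0$ bounds of Appendix~\ref{sec:delta}.

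\begin{thebibliography}{99}

\bibitem[Balle et~al.(2022)]{bch}
B.~Balle, G.~Cherubin, and J.~Hayes.
Reconstructing training data with informed adversaries.
In \emph{IEEE Symposium on Security and Privacy}, 2022. arXiv:2201.04845.

\bibitem[Bassily et~al.(2016)]{bassily}
R.~Bassily, K.~Nissim, A.~Smith, T.~Steinke, U.~Stemmer, and J.~Ullman.
Algorithmic stability for adaptive data analysis.
In \emph{STOC}, 2016.

\bibitem[Cao and Yang(2015)]{cao}
Y.~Cao and J.~Yang.
Towards making systems forget with machine unlearning.
In \emph{IEEE Symposium on Security and Privacy}, 2015.

\bibitem[Dwork and Roth(2014)]{dr}
C.~Dwork and A.~Roth.
The algorithmic foundations of differential privacy.
\emph{Foundations and Trends in Theoretical Computer Science}, 9(3--4), 2014.

\bibitem[Guerra-Balboa et~al.(2026)]{guerra}
P.~Guerra-Balboa, A.~Sauer, H.~H. Arcolezi, and T.~Strufe.
Understanding disclosure risk in differential privacy with applications to noise calibration and auditing.
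\emph{Proceedings of the VLDB Endowment}, 19, 2026.

\bibitem[Guo et~al.(2020)]{guo}
C.~Guo, T.~Goldstein, A.~Hannun, and L.~van~der Maaten.
Certified data removal from machine learning models.
In \emph{ICML}, 2020.

\bibitem[Kairouz et~al.(2015)]{kov}
P.~Kairouz, S.~Oh, and P.~Viswanath.
The composition theorem for differential privacy.
In \emph{ICML}, 2015.

\bibitem[Laud and Pankova(2019)]{lp}
P.~Laud and A.~Pankova.
Interpreting epsilon of differential privacy in terms of advantage in guessing or approximating sensitive attributes.
arXiv:1911.12777, 2019.

\bibitem[Mahloujifar et~al.(2024)]{mmc}
S.~Mahloujifar, L.~Melis, and K.~Chaudhuri.
Auditing $f$-differential privacy in one run.
arXiv:2410.22235, 2024.

\bibitem[Sarmasarkar et~al.(2026)]{skk}
S.~Sarmasarkar, A.~Koloskova, and S.~Koyejo.
Auditing of unlearning algorithms.
arXiv:2607.05898, 2026.

\bibitem[Steinke et~al.(2023)]{snj}
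T.~Steinke, M.~Nasr, and M.~Jagielski.
Privacy auditing with one (1) training run.
In \emph{NeurIPS}, 2023. arXiv:2305.08846.

\bibitem[Swanberg et~al.(2025)]{swanberg}
M.~Swanberg, M.~S. M.~S. Annamalai, J.~Hayes, B.~Balle, and A.~Smith.
A unified framework for adversary-aware differential privacy bounds.
arXiv:2507.08158, 2025.

\end{thebibliography}

\appendix

\section{The overlap bound for $\delta>0$}\label{sec:delta}

For $(\eps,\delta)$-LDP mechanisms, \citet[Lemma~C.1]{skk} prove \eqref{eq:mean} and \eqref{eq:median} with $\pi_\eps(u)$ replaced throughout by
\begin{equation}\label{eq:old}
\pi_\eps(u)+\frac{KN_u}{M'}\cdot\frac{(M'-1)\,\delta}{e^\eps+M'-1}.
\end{equation}
The argument of Section~\ref{sec:proof} gives this without the factor $KN_u/M'$.

\begin{theorem}\label{thm:delta}
If $\mcM:\Sm\to\mcT$ is $(\eps,\delta)$-LDP, then the conclusions of Theorem~\ref{thm:main} hold with $\pi_\eps(u)$ replaced throughout by
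\begin{equation}\label{eq:new}
\pi_\eps(u)+\mathbf 1\{N_u\ge1\}\cdot\frac{(M'-1)\,\delta}{e^\eps+M'-1}.
\end{equation}
This quantity is at most \eqref{eq:old}.
\end{theorem}

\begin{proof}
If $N_u=0$, the score $u$ never occurs, so assume $N_u\ge1$. The inequality in \eqref{eq:swap} now costs an additional $\delta$ when $S\ne S'$, and nothing when $S=S'$. Hence $p(1-\kappa)\le e^\eps\kappa(1-p)+(1-1/M')\delta$, and
\[
p\le\frac{N_u\,e^\eps+(M'-1)\delta}{M'+N_u(e^\eps-1)}\le\frac{N_u\,e^\eps+(M'-1)\delta}{e^\eps+M'-1},
\]
which is \eqref{eq:new}. The last paragraph of Section~\ref{sec:proof} applies to any upper bound on $\Pr[V^{(\ell)}=u]$, and gives the two tail bounds.

To compare with \eqref{eq:old}, note that $KN_u$ counts the pairs $(s,t)$ with overlap $u$. Permuting the coordinates of one such pair gives a pair for every $s\in\Sm$, so $KN_u\ge M'$.
\end{proof}

\begin{remark}[Application to unlearning]
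For an $(\eps,\delta)$-certified pair, the proof of Lemma~\ref{lem:ldp} gives only $(2\eps,(1+e^\eps)\delta)$-LDP. This loss can be avoided by comparing with the reference directly, in the manner of \citet{bch}. The guess $G$ in that proof satisfies $\Pr[\mcM(s)\in E_s]\le e^\eps\Pr[G\in E_s]+\delta$, and its law does not depend on $s$. Averaging over $s$ gives $\Pr[V^{(\ell)}=u]\le e^\eps N_u/M'+\delta$. This too may be inserted into \eqref{eq:mean} and \eqref{eq:median}, with $(\eps,\delta)$ now the unlearning parameters themselves.
\end{remark}

\end{document}
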